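# From Thin Rays to Thin Hypersurfaces: The Dimension of Certificates for Unbounded Integer Polynomial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Pia proved that a cubic polynomial that is unbounded below on the integer points of a rational polyhedron remains unbounded below on the feasible integer points arbitrarily close to a single ray. We determine the dimension of the semialgebraic set that must replace the ray in higher degree. For every $n\ge3$, we construct a quartic with real coefficients that is unbounded below on $\mathbb Z^n$, but bounded below on the integer points within any fixed distance of any semialgebraic set of dimension at most $n-2$. This is tight, since dimension $n-1$ suffices in every degree. Consequently, for real coefficients, thin neighborhoods of polynomial curves characterize unboundedness exactly when the dimension is at most two or the degree is at most three. For quartics with integer coefficients, we prove the same lower bound up to an absolute additive constant. We also give an explicit integer quartic in five variables that no semialgebraic curve certifies.

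*Key words:* integer polynomial optimization; integer quartic optimization; unbounded problems; thin rays; semialgebraic sets

*Mathematics Subject Classification:* Primary: 90C10; secondary: 90C26, 14P10, 11J20

## 1. Introduction

When an optimization problem is unbounded, one would like to exhibit a small and simple set near which the objective diverges. In continuous polynomial optimization a curve always does this. In integer optimization of degree at most three, so does a ray. We show that in integer optimization of degree four, nothing smaller than a hypersurface works in general.

We consider problems of the form
$$\inf\{f(x):x\in\mathcal P\cap\mathbb Z^n\},\tag{1}$$
where $\mathcal P\subseteq\mathbb R^n$ is a rational polyhedron and $f$ is a polynomial. In the first part of this introduction, the coefficients of $f$ are arbitrary real numbers. Problem (1) is *unbounded* if its value is $-\infty$.

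Let $\mathcal B_\epsilon$ be the closed Euclidean ball of radius $\epsilon$ around the origin. We call $S\subseteq\mathbb R^n$ a *thin certificate* for (1) if, for every $\epsilon>0$, the function $f$ is unbounded below on $\mathcal P\cap\mathbb Z^n\cap(S+\mathcal B_\epsilon)$. Our starting point is theorem 2 in [4].

**Theorem 1 (Del Pia).** *If $f$ has degree at most three, then problem (1) is unbounded if and only if some ray contained in $\mathcal P$ is a thin certificate.*

Proposition 1 in [4] shows that Theorem 1 fails in degree four. The example there diverges along a parabola, and [4] names polynomial curves as candidates to replace rays. By a *polynomial curve* we mean a set $\{\gamma(t):t\ge0\}$, where the entries of $\gamma$ are real polynomials. More generally, one can allow any *semialgebraic set*, that is, any finite union of sets defined by finitely many real polynomial equations and strict inequalities. This leads to the following question.

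> *What is the smallest $d$ such that every unbounded problem (1) of a given dimension and degree has a semialgebraic thin certificate of dimension at most $d$?*

A short argument gives an upper bound and confirms that polynomial curves work in the plane.

**Proposition 1.** *Let $n\ge2$, and let $f$ have any degree. If problem (1) is unbounded, then it has a semialgebraic thin certificate of dimension at most $n-1$. If $n=2$, the certificate can be taken to be a polynomial curve contained in $\mathcal P$.*

Our main result is that this bound is attained in degree four, in every dimension, and without constraints.

**Theorem 2.** *For every $n\ge3$, there exists a quartic $f:\mathbb R^n\to\mathbb R$ with real coefficients that is unbounded below on $\mathbb Z^n$ and has the following property. For every semialgebraic set $S\subseteq\mathbb R^n$ of dimension at most $n-2$ and every $\epsilon>0$, $f$ is bounded below on $\mathbb Z^n\cap(S+\mathcal B_\epsilon)$.*

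The polynomials defining $S$ may have any degree and any real coefficients, and $\epsilon$ may be arbitrarily large. Thus the answer to the question jumps from $1$ to $n-1$ between degrees three and four. Since the case $n=1$ is trivial, the three results above also settle when curves suffice.

**Corollary 1.** *Let $n,k\ge1$. Every unbounded problem (1) in dimension $n$, with real coefficients and degree at most $k$, has a polynomial curve as a thin certificate if and only if $n\le2$ or $k\le3$.*

To our knowledge, no lower bound larger than one was previously known for this question. For rational data, rays without a neighborhood suffice in degree one [12], in degree two [5], and for cubics in the plane [6]. Ari, Del Pia, and Hildebrand [1] use the results of [4] to test unboundedness of rational cubic problems in polynomial time in fixed dimension. In the continuous setting, rays suffice up to degree three and fail in degree four [2]. The quartic examples in [2] and [4] are both certified by parabolas.

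We now outline the proof of Theorem 2. In suitable affine coordinates $(X,Y,Z)\in\mathbb R\times\mathbb R^{n-2}\times\mathbb R$, the quartic is
$$g(X,Y,Z):=X^2Z^2+\|Y\|^4-X,\tag{2}$$
and all the work lies in choosing the coordinates. The region $\{g\le-1\}$ has infinite volume. As $X$ grows, it widens in the $Y$ directions and narrows in the $Z$ direction. We move the lattice by successive small perturbations, each of which makes one lattice flat of codimension two graze the region at a place that we prescribe. No other lattice point enters the region. We then prescribe places that no semialgebraic set of codimension two can follow. Taking a limit of rational objects in this way is an idea from Khintchine's construction of singular systems [9]; see [10] for a modern treatment. The grazing step is the new ingredient.

In the rest of this introduction, we require $f$ to have rational coefficients. The limit in the proof of Theorem 2 gives no control on rationality. A different construction loses only a constant number of dimensions.

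**Theorem 3.** *There is an absolute constant $C\in\mathbb N$ such that, for every $n>C$, there exists a quartic $f:\mathbb R^n\to\mathbb R$ with integer coefficients that is unbounded below on $\mathbb Z^n$ and has the following property. For every semialgebraic set $S\subseteq\mathbb R^n$ of dimension at most $n-C$ and every $\epsilon>0$, $f$ is bounded below on $\mathbb Z^n\cap(S+\mathcal B_\epsilon)$.*

The proof uses a universal Diophantine equation [11]. The use of Hilbert's tenth problem in integer optimization goes back to Jeroslow [8], and it readily rules out curves in some large dimension and degree. The difficulty in Theorem 3 is to keep the degree equal to four and the loss in dimension independent of $n$. Table 1 collects the bounds.

| Degree | Continuous | Integer, real coefficients | Integer, rational coefficients |
|---|---|---|---|
| $1,2,3$ | $1$ | $1$ (Thm. 1) | $1$ (Thm. 1) |
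| $\ge4$ | $1$ | $n-1$ (Prop. 1, Thm. 2) | $n-O(1)$ (Prop. 1, Thm. 3) |

*Table 1. Worst-case dimension of a smallest semialgebraic certificate for $n\ge2$, by the bound on the degree of $f$. The continuous column follows from fact (S3) in Section 2.*

We do not compute $C$. For small dimensions, we instead give two explicit examples with elementary proofs. They exclude curves even when the width of the neighborhood grows almost linearly.

**Proposition 2.** *Let $f$ be either the quartic in $n=5$ variables*
$$f_5(b,x,y,z,t):=\big(x+z-(2b+2)y\big)^2+\big(y^2-xz\big)^2+\big(y-(2t+1)b\big)^2-b,$$
*or the polynomial of degree eight in $n=3$ variables*
$$f_3(b,x,t):=\big(x^2-(2b+2)(2t+1)bx+(2t+1)^2b^2\big)^2-b.$$
*Then $f$ is unbounded below on $\mathbb Z^n$. For every semialgebraic set $S\subseteq\mathbb R^n$ of dimension at most one, every $\epsilon>0$, and every $\theta\in[0,1)$, $f$ is bounded below on*
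$$\{v\in\mathbb Z^n:\operatorname{dist}(v,S)\le\epsilon(1+\|v\|)^\theta\}.$$

The dimension three is optimal by Proposition 1. So is the range of $\theta$: for $\theta=1$, one can take the ray spanned by a limit direction of a diverging sequence. We leave open whether curves suffice for rational quartics in three or four variables.

Section 2 fixes the notation and recalls some facts on semialgebraic sets. Section 3 derives Theorem 2 from a dimension criterion, Proposition 3, and a lattice construction, Proposition 4. Section 4 proves Propositions 1 and 2, and Section 5 proves Theorem 3. The lattice construction is carried out in Section 6.

## 2. Notation

We write $\mathbb N$ for the positive integers and $\|\cdot\|$ for the Euclidean norm. A map is *semialgebraic* if its graph is. By the Tarski–Seidenberg theorem, a set defined from semialgebraic sets using quantifiers over real variables is semialgebraic. We also use the following standard facts; see chapter 2 in [3] and chapters 4 and 6 in [7]. The last one follows from cell decomposition and Puiseux's theorem.

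- **(S1)** The image of a semialgebraic set $S$ under a semialgebraic map is semialgebraic and has dimension at most $\dim S$.
- **(S2)** A semialgebraic subset of $\mathbb R^d$ has dimension less than $d$ if and only if some nonzero polynomial vanishes on it.
- **(S3)** If $A\subseteq\mathbb R\times\mathbb R^n$ is semialgebraic and projects onto $\mathbb R$, then $A$ contains the graph of a semialgebraic map $\mathbb R\to\mathbb R^n$.
- **(S4)** A semialgebraic subset of $\mathbb R^2$ of dimension at most one is the union of a bounded set and finitely many *branches* $\{\gamma(t):t\ge t_0\}$. Here $t_0>0$, and each $\gamma$ is the sum of a polynomial map and a bounded map.

A sequence $\{u^j\}_{j\in\mathbb N}$ in $\mathbb R^d$ is *separated* if its entries are nonzero for large $j$, and the numbers $L_i^j:=\big|\log|u_i^j|\big|$ satisfy
$$L_1^j\to\infty,\qquad L_{i+1}^j/L_i^j\to\infty\quad\text{for } i=1,\dots,d-1.$$
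A separated sequence remains separated if its entries are multiplied by factors that tend to one.

## 3. From separated sequences to lower bounds

Theorem 2 follows from two propositions. The first is the criterion behind all our lower bounds.

**Proposition 3.** *Let $S,\mathcal D\subseteq\mathbb R^n$ be semialgebraic sets, and let $\pi:\mathcal D\to\mathbb R^d$ be a semialgebraic map. If there are points $\bar x^j\in S\cap\mathcal D$ such that $\{\pi(\bar x^j)\}$ is separated, then $\dim S\ge d$.*

*Proof.* Assume $\dim S<d$. By (S1) and (S2), some nonzero polynomial $Q$ vanishes at every $u^j:=\pi(\bar x^j)$. For distinct exponent vectors $\alpha,\alpha'$, the sum
$$\log\left|\frac{(u^j)^\alpha}{(u^j)^{\alpha'}}\right|=\sum_{i=1}^d(\alpha_i-\alpha_i')\log|u^j_i|$$
is dominated by its last nonzero term, so its absolute value tends to infinity. Hence, for large $j$, one term of $Q(u^j)$ is larger in absolute value than all the others together. Then $Q(u^j)\ne0$, a contradiction. ∎

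The second proposition lets us prescribe where the lattice meets the region $\{g<-1\}$. Let $m:=n-2\ge1$. A *window* is an open set of the form
$$W=\{(X,Y,Z)\in\mathbb R\times\mathbb R^m\times\mathbb R:\ X>R,\ X^{-1/4}Y\in U\},\tag{3}$$
where $R>0$ and $U$ is a nonempty open subset of the open unit ball of $\mathbb R^m$.

**Proposition 4.** *Let $n\ge3$, let $g$ be as in (2), and let $W_1,W_2,\dots$ be windows. There exist an invertible affine map $\phi:\mathbb R^n\to\mathbb R^n$ and finite sets $E_1,E_2,\dots\subseteq\mathbb Z^n$ such that $f:=g\circ\phi$ satisfies:*

*(a) $\phi(E_k)\subseteq W_k$ for every $k$;*

*(b) for every $k$, the set $E_k$ contains a point $x$ with $f(x)<-k$;*

*(c) every $x\in\mathbb Z^n$ with $f(x)<-1$ belongs to some $E_k$.*

We prove Proposition 4 in Section 6.

*Proof of Theorem 2.* Apply Proposition 4 to the windows given by
$$R_k:=2^{k^{m+1}},\qquad U_k:=\Big\{c\in\mathbb R^m:\ \frac{2^{-k^i}}{2m}<c_i<\frac{2^{-k^i}}{m}\ \text{ for } i=1,\dots,m\Big\}.$$
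Write $\phi(x)=(X(x),Y(x),Z(x))$. The polynomial $f$ is a quartic, and it is unbounded below on $\mathbb Z^n$ by (b).

Let $S$ be semialgebraic. Assume that there are $x^j\in\mathbb Z^n$ and $\bar x^j\in S$ with $\|x^j-\bar x^j\|\le\epsilon$ and $f(x^j)\to-\infty$. We must show $\dim S\ge n-1$.

By (c), for large $j$ we have $x^j\in E_{k_j}$ for some $k_j$. Since each $E_k$ is finite, $k_j\to\infty$. On $\{x:X(x)>0\}$, define
$$\pi:=\big(X^{-1/4}Y_1,\dots,X^{-1/4}Y_m,\ X\big).$$
By (a), the logarithm of the $i$th entry of $\pi(x^j)$ is $-k_j^{\,i}\log2+O(1)$ for $i\le m$. The logarithm of the last entry is at least $k_j^{\,m+1}\log2$. Thus $\{\pi(x^j)\}$ is separated.

The same estimates show that $X(x^j)$ and all the $Y_i(x^j)$ tend to infinity. Passing from $x^j$ to $\bar x^j$ changes each of them by $O(1)$, and so multiplies it by a factor tending to one. Hence $\{\pi(\bar x^j)\}$ is separated as well. Proposition 3 gives $\dim S\ge m+1=n-1$. ∎

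## 4. Proofs of Propositions 1 and 2

### 4.1 Proof of Proposition 1

Either the sublevel sets of $f$ in $\mathcal P$ all contain large balls, and we can follow the centers of these balls, or the diverging integer points stay near a fixed hypersurface.

*Proof.* Call $S$ a *coarse certificate* if $f$ is unbounded below on $\mathcal P\cap\mathbb Z^n\cap(S+\mathcal B_\rho)$ for some $\rho>0$. In that case, a translate of $S$ is a thin certificate. Indeed, take feasible integer points $x^j=\bar x^j+v^j$ with $\bar x^j\in S$, $v^j\in\mathcal B_\rho$, and $f(x^j)\to-\infty$. If $v$ is a limit point of $\{v^j\}$, then $S+v$ is a thin certificate. So it suffices to find a coarse one. Let $\rho:=\sqrt n$.

Assume first that, for every $c\in\mathbb R$, there is a point $x(c)$ such that the ball $x(c)+\mathcal B_\rho$ is contained in $\{x\in\mathcal P:f(x)\le c\}$. By (S3), we can take $c\mapsto x(c)$ semialgebraic. Its image has dimension at most one by (S1). The image is a coarse certificate, because every ball of radius $\rho$ contains an integer point.

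Otherwise, fix $c$ for which no such ball exists. Let $S$ be the union of $\{f=c\}$ and the boundary of $\mathcal P$. Since $f$ is not constant, $\dim S\le n-1$. If $x\in\mathcal P$ and $f(x)<c$, then $x+\mathcal B_\rho$ contains a point outside $\mathcal P$ or a point where $f>c$. Being connected, this ball meets $S$. Hence $S$ is a coarse certificate.

Now let $n=2$. By (S4), one branch of the certificate is a coarse certificate, and therefore so is the polynomial part of that branch. After a translation, we obtain a polynomial curve $\gamma$ that is a thin certificate. There are then $t_j\to\infty$ with $\operatorname{dist}(\gamma(t_j),\mathcal P)\to0$. So, for each inequality $a^{\mathsf T}x\le\beta$ defining $\mathcal P$, the polynomial $a^{\mathsf T}\gamma(t)-\beta$ is a nonpositive constant or tends to $-\infty$. Thus $\gamma(t)\in\mathcal P$ for large $t$. Removing the initial arc removes only finitely many integer points from each neighborhood of the curve. ∎

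### 4.2 Proof of Proposition 2

The sequence defined by $u_0=0$, $u_1=1$, and $u_{i+1}=au_i-u_{i-1}$ satisfies $u_i\equiv i\pmod{a-2}$. A congruence condition on $u_i$ can therefore force it to be exponentially large in $a$. This idea is due to Robinson [13]; see also chapter 2 in [11]. We need a version that tolerates errors, since $f_5<0$ only bounds the three squared expressions by $\sqrt b$ in absolute value.

*Proof.* Write $a:=2b+2$. Substituting $y=(2t+1)b$ and $z=ay-x$ in $f_5$ gives $f_3$.

**Unboundedness.** For $b\in\mathbb N$, let $(x,y,z):=(u_{b-1},u_b,u_{b+1})$, with the sequence above. Then $x+z=ay$, and induction gives $y^2-xz=1$ and $y\equiv b\pmod{2b}$. So $y=(2t+1)b$ for an integer $t$, and both polynomials take the value $1-b$.

**Points with negative value.** Consider an integer point with $f_5<0$ and $b\ge81$. Let $\alpha:=x+z-ay$ and $\beta:=y^2-xz$. Then $|\alpha|,|\beta|<\sqrt b$, and
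$$\operatorname{dist}(y,2b\mathbb Z)>b-\sqrt b,\tag{4}$$
$$x^2-axy+y^2-\alpha x=\beta.\tag{5}$$

Take any solution of (5) in nonzero integers. Let $M$ and $\mu$ be the larger and the smaller of their absolute values. Equation (5) gives $aM\mu\le2M^2+2\sqrt b\,M$ and $M^2\le aM\mu+2\sqrt b\,M$. Hence
$$b\mu/2\le M\le3b\mu.\tag{6}$$
View (5) as a monic quadratic equation in the entry of absolute value $M$, and replace that entry by the other root, which is an integer. The product of the two roots is $y^2-\beta$ or $x^2-\alpha x-\beta$. By (6), the new entry has absolute value at most
$$(1+2\sqrt b)\mu^2/M\le(2+4\sqrt b)\mu/b<\mu.$$

Starting from our point, where $y\ne0$ by (4), we repeat this step until an entry is zero. Suppose it takes $k\ge0$ steps. Reading the entries backwards gives integers $w_0=0,w_1\ne0,w_2,\dots,w_{k+1}$ with $\{w_k,w_{k+1}\}=\{x,y\}$ and
$$w_{i+1}=aw_i-w_{i-1}+\alpha_i,\qquad\alpha_i\in\{0,\alpha\},\qquad|w_{i+1}|\ge\tfrac b2|w_i|\qquad(1\le i\le k).$$
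Applying (5) to the final pair gives $|w_1|\le2\sqrt b$.

Define $w_0':=0$, $w_1':=w_1$, and $w'_{i+1}:=2w'_i-w'_{i-1}+\alpha_i$. Then $w'_i\equiv w_i\pmod{2b}$. Moreover $|w'_{i+1}-w'_i|\le(i+2)\sqrt b$, so $|w'_i|\le(k+1)(k+2)\sqrt b$ for $i\le k+1$. Now (4) implies $\sqrt b<(k+2)^2$. In particular $k\ge1$, and
$$\min\{|x|,|y|\}=|w_k|\ge(b/2)^{b^{1/4}-3}.\tag{7}$$

**Conclusion for $f_5$.** Take a sequence of integer points $v$ along which $f_5\to-\infty$. Then $b\to\infty$, since $f_5\ge-b$. By (6) and (7),
$$\big|\log|y/x|\big|=\log b+O(1),\qquad \log|x|/\log b\to\infty.$$
So the sequence of pairs $(y/x,x)$ is separated. Also, $|y|$ and $\|v\|$ are both $|x|^{1+o(1)}$. Moving $v$ by $O(\|v\|^\theta)$ therefore multiplies $x$ and $y$ by factors tending to one. If the moved points lie in a semialgebraic set $S$, then $\dim S\ge2$ by Proposition 3.

**Conclusion for $f_3$.** Take a sequence of integer points $v=(b,x,t)$ along which $f_3\to-\infty$, and define $y,z$ by the substitution above. Then (5)–(7) apply. After passing to a subsequence, there are two cases.

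- If always $|y|<|x|$, then $|t/x|$ has order $b^{-2}$ by (6), so $(t/x,x)$ is separated.
- If always $|y|>|x|$, dividing (5) by $xy$ gives $y/x=a+o(1)$. Then $t/x-1=(1+o(1))/b$, so $(t/x-1,x)$ is separated.

Moving $v$ by $O(\|v\|^\theta)$ changes $x$ by $o(|x|)$, and changes $t/x$ by at most $|x|^{\theta-1+o(1)}=o(b^{-2})$. In both cases the sequence stays separated, and Proposition 3 again gives $\dim S\ge2$. ∎

## 5. Proof of Theorem 3

The construction has two parts. A constant number of variables force four parameters into a computable set of our choice. These parameters then determine all the remaining variables over the integers, although they leave them much room over the reals.

We use the existence of a universal Diophantine equation, which follows from the Davis–Putnam–Robinson–Matiyasevich theorem; see chapters 4 and 5 in [11]. It states that there are $\ell\in\mathbb N$ and an integer polynomial $\Phi$ with the following property. For every recursively enumerable set $\mathcal R\subseteq\mathbb N^4$, there is an integer $\iota$ such that
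$$\mathcal R=\{u\in\mathbb Z^4:\Phi(\iota,u,v)=0\text{ for some }v\in\mathbb Z^\ell\}.$$
The sign conditions in the usual statement are absorbed in $\Phi$ by Lagrange's four-square theorem. We first make this representation quartic and tolerant of errors.

**Lemma 1.** *There is an absolute constant $r$ with the following property. For every recursively enumerable $\mathcal R\subseteq\mathbb N^4$, there is a polynomial $h(u,w)$ in $4+r$ variables, which is a sum of squares of integer polynomials of degree at most two, such that:*

*(i) if $u\in\mathcal R$, then $h(u,w)=0$ for some $w\in\mathbb Z^r$;*

*(ii) if $(u,w)\in\mathbb Z^{4+r}$ and $h(u,w)\le u_1$, then $u\in\mathcal R$.*

*Proof.* Following Skolem's classical reduction, introduce one unknown for each multiplication needed to evaluate $\Phi$. This turns $\Phi(\iota,u,v)=0$ into a system of integer equations $Q_l(z)=0$ of degree at most two. Here $z\in\mathbb Z^d$, the first four entries of $z$ form $u$, and $d$ does not depend on $\iota$.

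Let $\Lambda\in\mathbb N$ bound the sum of the absolute values of the coefficients of each $Q_l$. Introduce further variables $\tau\in\mathbb Z$ and $z'\in\mathbb Z^d$. Let $\tilde Q_l$ be obtained from $\tau Q_l(z)$ by replacing each monomial $\tau z_iz_k$ with $z_i'z_k$, so that $\tilde Q_l$ has degree at most two. With $\rho:=\sqrt{1+\|z\|^2}$, define
$$h:=\big(\tau-(\Lambda+3)\rho^2\big)^2+\sum_{i=1}^d(z_i'-\tau z_i)^2+\sum_l\tilde Q_l^{\,2}.$$
This polynomial has $2d+1$ variables, so $r=2d-3$. Every solution $z$ of the system extends to a zero of $h$, which proves (i).

Assume $h\le u_1$ at an integer point. Since $u_1\le\rho^2$, each expression that is squared in $h$ has absolute value at most $\rho$. Therefore
$$\tau\ge(\Lambda+2)\rho^2,\qquad|\tau Q_l(z)|\le|\tilde Q_l|+\Lambda\rho^2\le(\Lambda+1)\rho^2.$$
So each integer $Q_l(z)$ has absolute value less than one, and is zero. This proves (ii). ∎

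*Proof of Theorem 3.* Let $C:=r+4$, and in this proof let $m:=n-C\ge1$. Constants in the $O$-notation may depend on $m$. For every integer $k\ge m+2$, define
$$B_k:=2^{k^{m+1}},\qquad H_k:=2^{k^{m+2}},\qquad\sigma_{k,0}:=\sigma_{k,1}:=0,\qquad\sigma_{k,i}:=2^{k^i}\quad(2\le i\le m).$$
Note that $H_k=B_k^k$ and $\sigma_{k,i}\le B_k^{1/k}$. Define $y^k\in\mathbb Z^m$ by
$$y^k_i:=H_k(1+1/B_k)^i+\sigma_{k,i}\qquad(1\le i\le m).$$
Let $h$ be given by Lemma 1 for
$$\mathcal R:=\{(B_k^3,\ B_k,\ H_k,\ \|y^k\|^2):k\ge m+2\}.$$
In the $n$ variables $(a,B,H,N,w,y)\in\mathbb R^4\times\mathbb R^r\times\mathbb R^m$, and with $y_0:=H$, define the quartic
$$f:=h(a,B,H,N,w)+\sum_{i=1}^m\big(By_i-(B+1)y_{i-1}\big)^2+\Big(\sum_{i=1}^my_i^2-N\Big)^2-a.$$

**Step 1: $f$ is unbounded below.** Let $(a,B,H,N)$ be the element of $\mathcal R$ with index $k$. Choose $w$ with $h=0$, and let $y=y^k$. Then
$$By_i-(B+1)y_{i-1}=B\sigma_{k,i}-(B+1)\sigma_{k,i-1}=O(B^{1+1/k}).$$
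Thus $f=O(B^{2+2/k})-B^3$, which tends to $-\infty$ as $k\to\infty$.

**Step 2: the vector $y$ is determined.** Consider an integer point with $f<0$. Then $h<a$, so $(a,B,H,N)$ is an element of $\mathcal R$, say with index $k$. We show that $y=y^k$ if $k$ is large enough.

Let $\lambda:=(B+1)/B$, and consider the integers $\delta_i:=y_i-H\lambda^i$. We have $\delta_0=0$ and
$$B\,|\delta_i-\lambda\delta_{i-1}|=|By_i-(B+1)y_{i-1}|\le B^{3/2}.$$
Since $\lambda\le2$, this gives $|\delta_i|\le2^m\sqrt B$. Next,
$$\sum_{i=1}^my_i^2-N=2H\sum_{i=1}^m(\delta_i-\sigma_{k,i})\lambda^i+\sum_{i=1}^m(\delta_i^2-\sigma_{k,i}^2).$$
The left-hand side is at most $B^{3/2}$ in absolute value, and the last sum is $O(B)$. Hence
$$H\sum_{i=1}^m(\delta_i-\sigma_{k,i})\lambda^i=O(B^{3/2}).$$
This number is an integer multiple of $H/B^m\ge B^2$, so it vanishes for large $k$.

Thus $\lambda$ is a root of the integer polynomial $\sum_i(\delta_i-\sigma_{k,i})t^i$. If this polynomial were nonzero, the rational root theorem would imply that $B$ divides its leading coefficient. This is impossible for large $k$, because the coefficients are $O(\sqrt B)$. Therefore $y=y^k$.

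**Step 3: the dimension bound.** Let $x^j\in\mathbb Z^n$ and $\bar x^j\in S$ satisfy $\|x^j-\bar x^j\|\le\epsilon$ and $f(x^j)\to-\infty$, where $S$ is semialgebraic. Since $f\ge-a$, the index $k=k_j$ of $x^j$ tends to infinity. On $\{H>0\}$, define
$$\pi:=\Big(y_2-\frac{y_1^2}{H},\ \dots,\ y_m-\frac{y_1^m}{H^{m-1}},\ \frac{y_1}{H}-1,\ H\Big)\in\mathbb R^{m+1},$$
where only the last two entries are present if $m=1$. By Step 2, for large $j$,
$$\pi(x^j)=(\sigma_{k,2},\dots,\sigma_{k,m},\ 1/B_k,\ H_k),$$
and this sequence is separated.

On $x^j+\mathcal B_\epsilon$, the ratio $y_1/H$ is bounded independently of $j$ for large $j$. So are the gradients of the first $m-1$ entries of $\pi$. Passing to $\bar x^j$ therefore changes those entries and the last one by $O(1)$. It changes the remaining entry by $O(1/H_k)=o(1/B_k)$. Hence $\{\pi(\bar x^j)\}$ is separated, and Proposition 3 gives $\dim S\ge m+1>n-C$. ∎

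## 6. Proof of Proposition 4

We return to the notation $m=n-2$. The proof has three stages. After rescaling, every slice of $\{g\le0\}$ at a fixed nonzero value of $Z$ is the same convex body. In the first stage, we find a rational hyperplane that meets this body only inside a given window. In the second stage, we perturb the lattice so that its new points in $\{g\le-1\}$ all lie in one slice, and on that hyperplane. In the third stage, we repeat the perturbation and pass to the limit.

Call an affine map $\phi=(X,Y,Z):\mathbb R^n\to\mathbb R\times\mathbb R^m\times\mathbb R$ *admissible* if it is invertible, has rational coefficients, and satisfies $Z(x)\ne0$ for every $x\in\mathbb Z^n$. Let
$$E(\phi):=\{x\in\mathbb Z^n:g(\phi(x))\le-1\}.$$
Directly from (2),
$$g(X,Y,Z)\le-1\quad\Longrightarrow\quad X\ge1,\quad XZ^2\le1,\quad\|Y\|\le X^{1/4}.\tag{8}$$
If $\phi$ is admissible, then $|Z|$ is bounded away from zero on $\mathbb Z^n$. By (8), the set $E(\phi)$ is then finite.

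In the first two stages, we fix an admissible map $\phi=(X,Y,Z)$ and a window $W$, given by $R$ and $U$ as in (3).

**Stage 1: a grazing hyperplane.** For $(\xi,y)\in\mathbb R\times\mathbb R^m$, let
$$G(\xi,y):=\xi^2-\xi+\|y\|^4,\qquad K:=\{G\le0\},\qquad\mathcal O:=\{(\xi,y):\xi>0,\ \xi^{-1/4}y\in U\}.$$
The function $G$ is strictly convex, $K$ is compact, and $\mathcal O$ is open. For every $T>0$,
$$g(T^4\xi,\ Ty,\ T^{-2})=T^4G(\xi,y).\tag{9}$$

**Claim 1.** *There are $e\in\mathbb Q^m\setminus\{0\}$ and $\mu,\nu\in\mathbb Q$ with $\nu>0$ such that the hyperplane*
$$\mathcal H:=\{(\xi,y):e^{\mathsf T}y=\nu+\mu\xi\}$$
*contains a point where $G<0$, and satisfies $\mathcal H\cap K\subseteq\mathcal O$.*

*Proof of claim.* Choose $c\in U\setminus\{0\}$. Let $\xi^*:=1-\|c\|^4>0$ and $v^*:=(\xi^*,(\xi^*)^{1/4}c)$. Then $v^*\in\mathcal O$ and $G(v^*)=0$. The $y$-part of $\eta^*:=\nabla G(v^*)$ is nonzero.

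By strict convexity, $v^*$ is the unique maximizer of $v\mapsto\eta^{*\mathsf T}v$ on $K$. The compact set $K\setminus\mathcal O$ does not contain $v^*$. So we can choose a point $v^\circ$ near $v^*$ with $G(v^\circ)<0$, and a rational number $\nu$, such that
$$\max_{v\in K\setminus\mathcal O}\eta^{*\mathsf T}v<\nu<\eta^{*\mathsf T}v^\circ.$$
Since $0\in K\setminus\mathcal O$, we have $\nu>0$.

Both inequalities persist when $\eta^*$ is replaced by a sufficiently close rational vector $\eta=(-\mu,e)$ with $e\ne0$. The first then gives $\mathcal H\cap K\subseteq\mathcal O$. By the second, $\mathcal H$ meets the open segment between $0$ and $v^\circ$, on which $G<0$ by convexity. ⋄

**Stage 2: the perturbation.** Let $s(x):=e^{\mathsf T}Y(x)$ and $z_0:=Z(0)\ne0$. Choose $D\in\mathbb N$ such that the affine functions $Ds$ and $DZ$ have integer coefficients. Fix a prime $p$ with
$$\frac{p\nu}{|z_0|}>D\big(\|e\|+|\mu|+\nu\big).\tag{10}$$

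The linear parts of $s$ and $Z$ are rational and linearly independent. So there is $w\in\mathbb Z^n$ with $Z(w)=z_0$ and $s(w)>s(0)$. For $j\in\mathbb N$, let
$$T:=s(jw)/\nu.$$
Then $T$ is rational and tends to $+\infty$ with $j$. Choose an integer $q$, not divisible by $p$, with
$$|q-p\nu T/z_0|\le1.\tag{11}$$
For large $j$, define $\phi'=(X,Y',Z')$ by
$$Y':=Y+\frac{\mu X}{T^3}\,\frac{e}{\|e\|^2},\qquad Z':=Z-z_0-\frac pq\,(s-\nu T)+\frac1{T^2}.$$
The objects $T$, $q$, and $\phi'$ depend on $j$. In this stage, limits refer to $j\to\infty$, and implied constants depend neither on $j$ nor on $x$.

By (11), $|q|/T\to p\nu/|z_0|$, and
$$Z'-Z=-\frac pq\,s+\beta,\qquad\text{where }\ \beta:=\frac{p\nu T}{q}-z_0+\frac1{T^2}\to0.\tag{12}$$
Hence the coefficients of $\phi'$ converge to those of $\phi$.

The function
$$N(x):=qD\big(Z(x)-z_0\big)-pD\big(s(x)-\nu T\big)$$
takes integer values on $\mathbb Z^n$, and $Z'=N/(qD)+T^{-2}$. For large $j$ we have $T^{-2}\le1/(2D|q|)$. Thus every $x\in\mathbb Z^n$ satisfies
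$$Z'(x)=T^{-2}\ \text{ if }N(x)=0,\qquad|Z'(x)|\ge\frac1{2D|q|}\ \text{ if }N(x)\ne0.\tag{13}$$
In particular, $\phi'$ is admissible for large $j$.

Finally, $e^{\mathsf T}Y'=s+\mu X/T^3$. By (8), every $x\in E(\phi')$ therefore satisfies
$$|s(x)|\le\|e\|\,X(x)^{1/4}+|\mu|\,X(x)/T^3.\tag{14}$$

The next two claims treat the two cases in (13).

**Claim 2.** *For large $j$, every $x\in E(\phi')$ with $N(x)\ne0$ belongs to $E(\phi)$.*

*Proof of claim.* By (8) and (13), $X(x)\le4D^2q^2=O(T^2)$. Then (14) gives $s(x)=O(T^{1/2})$. By (12), for large $j$,
$$|Z'(x)-Z(x)|\le O(T^{-1/2})+|\beta|\le\frac1{2D}.$$
Since $\phi$ is admissible, $|Z(x)|\ge1/D$, and so $|Z'(x)|\ge1/(2D)$. Applying (8) again gives the much stronger bound $1\le X(x)\le4D^2$.

It follows from (8) that $Y'(x)$ and $Z'(x)$ are bounded independently of $j$, and hence so are $Y(x)$ and $Z(x)$. Thus $x$ lies in a finite set $F\subseteq\mathbb Z^n$ that does not depend on $j$. At each point of $F\setminus E(\phi)$ we have $g\circ\phi>-1$, and so also $g\circ\phi'>-1$ for large $j$. Therefore $x\in E(\phi)$. ⋄

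Consider the affine subspace
$$\mathcal A:=\{x\in\mathbb R^n:s(x)=\nu T,\ Z(x)=z_0\}.$$
It equals $jw+\mathcal L$, where $\mathcal L$ is a rational linear subspace of dimension $n-2$ that does not depend on $j$.

**Claim 3.** *For large $j$, every $x\in E(\phi')$ with $N(x)=0$ belongs to $\mathcal A$.*

*Proof of claim.* By (8) and (13), $X(x)\le T^4$. So (14) gives $|s(x)|\le(\|e\|+|\mu|)T$. By (10) and (11), for large $j$,
$$|D(s(x)-\nu T)|\le D(\|e\|+|\mu|+\nu)\,T<|q|.$$
On the other hand, $N(x)=0$ and $\gcd(p,q)=1$ imply that $q$ divides the integer $D(s(x)-\nu T)$. Hence $s(x)=\nu T$, and then $N(x)=0$ gives $Z(x)=z_0$. ⋄

**Claim 4.** *For large $j$, we have $\phi'(E(\phi')\cap\mathcal A)\subseteq W$. Moreover, there is $\delta>0$ such that, for large $j$, some $x\in\mathcal A\cap\mathbb Z^n$ satisfies $g(\phi'(x))\le-\delta T^4$.*

*Proof of claim.* Let $\psi(x):=(X(x)/T^4,\ Y'(x)/T)$. On $\mathcal A$ we have $Z'=T^{-2}$ and $e^{\mathsf T}Y'=\nu T+\mu X/T^3$. Hence $\psi(\mathcal A)\subseteq\mathcal H$, and (9) gives
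$$g(\phi'(x))=T^4G(\psi(x))\qquad\text{for every }x\in\mathcal A.\tag{15}$$

Let $x\in E(\phi')\cap\mathcal A$ and $(\xi,y):=\psi(x)$. By (15) and Claim 1, $(\xi,y)\in\mathcal H\cap K\subseteq\mathcal O$. Therefore $X(x)^{-1/4}Y'(x)=\xi^{-1/4}y\in U$. The coordinate $\xi$ has a positive minimum on the compact set $\mathcal H\cap K$, so $X(x)=T^4\xi>R$ for large $j$. This proves the first statement.

The map $\psi$ is injective on $\mathcal A$, because $\phi'$ is injective and $Z'$ is constant there. Both $\mathcal A$ and $\mathcal H$ have dimension $n-2$, so $\psi(\mathcal A)=\mathcal H$. Every point of $\mathcal A=jw+\mathcal L$ is within distance $O(1)$ of $\mathcal A\cap\mathbb Z^n$, and the linear part of $\psi$ has norm $O(1/T)$. Thus every point of $\mathcal H$ is within distance $O(1/T)$ of $\psi(\mathcal A\cap\mathbb Z^n)$.

By Claim 1, there is a point of $\mathcal H$ where $G$ takes a negative value, say $-2\delta$. For large $j$, some $x\in\mathcal A\cap\mathbb Z^n$ then has $G(\psi(x))\le-\delta$. The second statement follows from (15). ⋄

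Taking $j$ large in Claims 2–4, we obtain the following.

**Claim 5.** *Let $\phi$ be admissible, let $W$ be a window, and let $k\in\mathbb N$. There are admissible maps $\phi'$ arbitrarily close to $\phi$ such that:*

*(i) $\phi'(x)\in W$ for every $x\in E(\phi')\setminus E(\phi)$;*

*(ii) some $x\in\mathbb Z^n$ satisfies $\phi'(x)\in W$ and $g(\phi'(x))<-k$.*

**Stage 3: the limit.** We identify affine maps with their coefficient vectors. We construct admissible maps $\phi_0,\phi_1,\dots$ and nested closed balls $\mathcal N_0\supseteq\mathcal N_1\supseteq\cdots$, where $\mathcal N_k$ has center $\phi_k$ and radius in $(0,2^{-k}]$.

Start with $\phi_0(x):=(x_1,\dots,x_{n-1},4x_n+2)$. Its last entry has absolute value at least two on $\mathbb Z^n$. So $\phi_0$ is admissible, and $E(\phi_0)=\emptyset$ by (8). Choose $\mathcal N_0$ so small that all its elements are invertible.

For $k\ge1$, apply Claim 5 to $\phi_{k-1}$, $W_k$, and $k$. This gives an admissible map $\phi_k$ in the interior of $\mathcal N_{k-1}$. Define the finite set
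$$E_k:=\{x\in E(\phi_k):\phi_k(x)\in W_k\}.$$
By Claim 5, it contains $E(\phi_k)\setminus E(\phi_{k-1})$, as well as a point $x^k$ with $g(\phi_k(x^k))<-k$. Since $W_k$ is open, we can choose $\mathcal N_k\subseteq\mathcal N_{k-1}$ so small that
$$\chi(E_k)\subseteq W_k\quad\text{and}\quad g(\chi(x^k))<-k\qquad\text{for every }\chi\in\mathcal N_k.$$

Let $\phi$ now denote the common point of all the balls. It is invertible, and it satisfies (a) and (b).

To prove (c), let $x\in\mathbb Z^n$ satisfy $g(\phi(x))<-1$. Since $\phi_k\to\phi$, we have $x\in E(\phi_k)$ for some $k$. The smallest such $k$ is positive, because $E(\phi_0)$ is empty. Hence $x\in E(\phi_k)\setminus E(\phi_{k-1})\subseteq E_k$. This completes the proof of Proposition 4, and with it the proof of Theorem 2. ∎
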